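\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\egen}{\varepsilon_{\rm gen}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ii}{\mathrm i}

\title{Restarts and Weight Averaging Can Overfit: Tight Worst-Case Generalization Error of Federated Langevin Training on Non-convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclical learning rates and weight averaging are used in federated learning (FL) to improve generalization. We determine what they do in the non-convex worst case. We study \texttt{FedSWA} with full participation, and model local training by a Langevin diffusion whose temperature follows the learning rate through a fixed cycle of finitely many stages. Consider bounded, Lipschitz and smooth losses, with any dimension and arbitrarily small weight decay. After $T$ rounds with $n$ samples per client, the worst-case generalization error is $\Theta(\min\{1,\sqrt T/n\})$ for all large $T$ and $n$. This holds for every fixed number of clients, server step and cycle, with one exception: a single model with server step one and a constant learning rate. The lower bound needs no heterogeneity, and it covers the last iterate and every tail average. In particular, two learning rates that each generalize at all times can overfit after $\Theta(n^2)$ alternations. The proof uses Brownian ratchets to copy the training set into the weights. We also give an averaging algorithm that satisfies detailed balance (\texttt{FedRWA}). On bounded losses, its generalization error is controlled by the temperature schedule and the sample size alone, for any heterogeneity and any number of rounds.
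\end{abstract}

\section{Introduction}

In federated learning (FL), clients train on their own data and a server averages their weights \citep{mcmahan}. The averaged model is useful only if it generalizes. With this aim, \citet{liu} proposed \texttt{FedSWA}, which adapts stochastic weight averaging \citep{izmailov} to FL. Each client lowers its learning rate during a round, the server extrapolates toward the average of the local models, and the learning rate is then restarted. Their second method, \texttt{FedMoSWA}, adds control variates.

Their non-convex analysis suggests that the cyclical schedule reduces the generalization error and that data heterogeneity is the main remaining obstacle. It compares upper bounds, however, and it needs a step size of at most $1/(\beta KT)$ for $T$ rounds of $K$ steps. The total amount of training is then bounded. It remains to understand what restarts and averaging do when the step size is fixed and training continues.

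Gradient noise makes this question tractable. For Langevin training there are two kinds of guarantee. The first applies to every schedule and has order $\sqrt T/n$ \citep{mou}. The second does not grow with time, but it is proved for a single model at a constant temperature \citep{li,harel}. One might expect that a model which moves between two safe temperatures is also safe, so that the factor $\sqrt T$ is an artifact. We prove that it is not.

The reason is that a temperature cycle drives an engine. In a periodic potential without reflection symmetry, it produces a steady current \citep{reimann96}. Replacing local models by their average does the same. The current can carry the weights arbitrarily far, although the loss stays bounded. We let the training data choose the direction of the current, and arrange for one bit about the data to be stored every $O(n)$ rounds.

\begin{table}[t]
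\centering\small
\caption{Generalization error of Langevin training on losses in $[0,1]$. Here $N=mn$ and $b$ is the inverse temperature. $R$ is the number of temperature stages and $W$ is the upward variation of $b$. The first and third rows assume Lipschitz losses and hide constants that depend on the cycle and on $m$. The third row excludes the setting of the second.}
\label{tab}
\begin{tabular}{lll}
\toprule
Algorithm & Generalization error & Source\\
\midrule
Any cycle & $O(\sqrt T/n)$ & \citet{mou}\\
One model, constant $b$ & $\widetilde O(\sqrt{b/n})$ at all times & \citet{harel}\\
\texttt{FedSWA}, worst case & $\Theta(\min\{1,\sqrt T/n\})$ & Theorem \ref{thm:main}\\
\texttt{FedRWA}, any stage lengths & $O(\sqrt{W/N})$ & Theorem \ref{thm:rwa}(a)\\
\texttt{FedRWA}, exponential stage lengths & $O(b_{\max}\sqrt{R+W}/N)$ & Theorem \ref{thm:rwa}(b)\\
\bottomrule
\end{tabular}
\end{table}

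\medskip\noindent\textbf{Contributions:} All results concern the continuous-time model of Section \ref{sec:alg} with bounded losses. They are summarized in Table \ref{tab}.

\noindent\textbf{$\bullet$ The worst-case rate of \texttt{FedSWA}:} For Lipschitz and smooth losses, a fixed cycle, a fixed number of fully participating clients and small weight decay, we prove a lower bound of order $\min\{1,\sqrt T/n\}$. It matches the upper bound at every large horizon. It is a bound on the actual gap between test and training loss, with identically distributed clients.

\noindent\textbf{$\bullet$ A dichotomy:} Within this family, the last iterate generalizes uniformly in time if and only if there is one model, server step one and a constant learning rate. Restarts alone destroy the guarantee, and so does averaging alone.

\noindent\textbf{$\bullet$ A reversible averaging algorithm:} We construct \texttt{FedRWA}, which keeps local training, client sampling and server extrapolation. We bound its generalization error in terms of the schedule, with no dependence on heterogeneity, dimension or the number of rounds. The sharper of our two bounds requires exponentially distributed stage lengths.

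\section{Related work}

\noindent\textbf{$\bullet$ Generalization Analysis of FL:} \citet{sun} and \citet{liu} use algorithmic stability \citep{bousquet,hardt}. Their non-convex bounds contain a heterogeneity term and need small or decaying steps. \citet{liu} leave the removal of this term to future work. Our results do not contradict their theorems, because our step size does not shrink with $T$.

\noindent\textbf{$\bullet$ Generalization of Langevin Dynamics:} The upper bound in Theorem \ref{thm:main} is the argument of \citet{mou}. Time-uniform bounds were obtained through mixing or functional inequalities \citep{li,farghly,dupuis}. The closest work is \citet{harel}, who obtain a time-uniform bound from the decrease of free energy, with no condition on the dimension, the Lipschitz constant or the size of the weight decay. Theorem \ref{thm:rwa}(a) is a direct extension of their argument. In a related study of convergence, \citet{tsipory} leave general annealing schedules open. We know of no earlier lower bound on the generalization error caused by a temperature cycle.

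\noindent\textbf{$\bullet$ Ratchets and Adaptive Overfitting:} Transport by temperature oscillations is due to \citet{reimann96}, and our calculation for long stages is in the spirit of \citet{parrondo}. We use the correctors of periodic homogenization \citep{blp}. Overfitting by combining the signs of many empirical means is a standard attack in adaptive data analysis \citep{dwork}, where the threshold $n^2$ also appears \citep{steinke}. There an analyst chooses the queries. Here one fixed, bounded loss has to make the optimizer carry out the attack. Bounds on response in terms of dissipation \citep{ptaszynski} motivated Theorem \ref{thm:rwa}(b).

\noindent\textbf{$\bullet$ Weight Averaging and Sampling:} Cyclical rates were popularized by \citet{smith}. The components of \texttt{FedRWA} are known: elastic coupling \citep{easgd}, split Gibbs sampling \citep{vono,plassier} and stochastic over-relaxation \citep{adler}.

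\section{Algorithms}\label{sec:alg}

\subsection{Problem Setup}
There are $m$ clients. Client $i$ holds a set $\cS_i$ of $n$ samples from $\mathcal D_i$, and all $N=mn$ samples are independent. Let $F_{\cS_i}$ be the mean of $\ell(\cdot;z)$ over $\cS_i$. The empirical and population risks are
\[
F_\cS=\frac1m\sum_{i=1}^mF_{\cS_i},\qquad F(\theta)=\frac1m\sum_{i=1}^m\E_{z\sim\mathcal D_i}\ell(\theta;z),\qquad\theta\in\R^d.
\]
The generalization error of an output $\hat\theta$ is $\egen=|\E[F(\hat\theta)-F_\cS(\hat\theta)]|$.

\subsection{The Langevin Model of FedSWA}
SGD with learning rate $\eta$ and isotropic Gaussian gradient noise of variance $\sigma^2$ is the Euler scheme of a Langevin diffusion with inverse temperature $b=2/(\eta\sigma^2)$. A \emph{cycle} consists of $K$ stages with inverse temperatures $b_1,\dots,b_K>0$ and lengths $\tau_1,\dots,\tau_K>0$. The schedule of \citet{liu}, which lowers $\eta$ by a factor $\rho$ in each round, has $b_1<\dots<b_K=b_1/\rho$.

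As in \citet{harel}, the weight decay $\lambda>0$ matches the initialization $\theta_0\sim\mathcal N(0,\lambda^{-1}I)$. In round $t$, every client starts from $w_i=\theta_t$. For $k=1,\dots,K$ it runs
\begin{equation}\label{eq:local}
dw_i=-\big(b_k\nabla F_{\cS_i}(w_i)+\lambda w_i\big)\,du+\sqrt2\,dB_i
\end{equation}
for time $\tau_k$, with independent Brownian motions $B_i$. The server then sets
\begin{equation}\label{eq:server}
\theta_{t+1}=\theta_t+\alpha\Big(\frac1m\sum_iw_i-\theta_t\Big),\qquad\alpha>0.
\end{equation}
The output $\hat\theta$ is the mean of $\theta_{T-T'+1},\dots,\theta_T$ for some $1\le T'\le T$. The choice $T'=1$ is the last iterate. From now on, \texttt{FedSWA} refers to this model.

\medskip\noindent\textbf{Compared with FedAvg and FedMoSWA.} A constant cycle with $\alpha=1$ is noisy FedAvg. Control variates aim to make each client follow $\nabla F_\cS$. If they did so exactly and the clients shared their noise, the result would be the case $m=1$ on the pooled data.

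\subsection{Our FedRWA Algorithm}
Federated reversible weight averaging has parameters $r>0$, $\alpha\in(0,2)$ and a cohort size $s\le m$. Clients keep their local models between rounds. Initialize
\[
\theta\sim\mathcal N(0,\lambda^{-1}I),\qquad w_i\mid\theta\sim\mathcal N(\theta,r^2I)\text{ independently},
\]
and draw a uniform cohort $I$ of $s$ clients. Call this initial law $\nu$. Round lengths are independent and exponential with mean $\tau$. In each round:
\begin{enumerate}
\item Each client $i\in I$ runs $dw_i=-\big(\frac bm\nabla F_{\cS_i}(w_i)+\frac{w_i-\theta}{r^2}\big)du+\sqrt2\,dB_i$ and reports the change in $w_i$.
\item With $\sigma_0^2=(\lambda+m/r^2)^{-1}$ and fresh $g\sim\mathcal N(0,I)$, the server sets
\[
\theta\leftarrow\theta+\alpha\Big(\frac{\sigma_0^2}{r^2}\sum_{i=1}^mw_i-\theta\Big)+\sqrt{\alpha(2-\alpha)}\,\sigma_0g
\]
and draws a new cohort.
\end{enumerate}
The inverse temperature $b$ takes values $b_1,\dots,b_R$ in $R$ stages. Stages are timed independently of the rounds, so a stage may contain any number of rounds. The output is $\theta$ at the end of the last stage.

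\medskip\noindent\textbf{Compared with FedSWA.} The local models are never overwritten. The server step preserves the conditional law of $\theta$ given the local models, and it is reversible for that law. As a result, each stage satisfies detailed balance.

\section{FL Generalization via uniform stability}

\begin{lemma}[\citealp{bousquet,hardt}]\label{lem:stab}
Suppose that replacing one sample changes $\E\,\ell(\hat\theta;z)$ by at most $\epsilon$, for every dataset and every $z$. Then $\egen\le\epsilon$.
\end{lemma}

The usual proof exchanges a sample with an independent copy from the same client, so it allows the $\mathcal D_i$ to differ. We use the lemma for upper bounds. Instability does not by itself imply overfitting, so for the lower bound we estimate $\E[F-F_\cS]$ directly.

\section{Theoretical Analysis}

\subsection{Generalization Error Analysis}

\noindent\textbf{Assumption 1.} \emph{The loss takes values in $[0,1]$, and it is $C^2$ in $\theta$ with bounded first and second derivatives.}

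\noindent\textbf{Assumption 2.} \emph{The loss is $L$-Lipschitz and $\beta$-smooth in $\theta$.}

\smallskip
Call \texttt{FedSWA} \emph{plain} if $m=1$, $\alpha=1$ and $b_1=\dots=b_K$.

\begin{theorem}[Generalization Error of \texttt{FedSWA}]\label{thm:main}
Fix $m$, $\alpha$, a cycle and $L,\beta>0$.

\noindent(a) Under Assumptions 1--2, for all client distributions and all $\lambda>0$,
\[
\egen\le\min\Big\{1,\ \frac Ln\Big(\frac T2\sum_k\tau_kb_k^2\Big)^{1/2}\Big\}.
\]
(b) Suppose the algorithm is not plain. There are $c_0,T_0,n_0>0$, depending only on the fixed quantities, with the following property. For all $T\ge T_0$ and $n\ge n_0$, there are a dimension $d\le n$, a loss satisfying Assumptions 1--2, and a distribution $\mathcal D_1=\dots=\mathcal D_m$ such that
\[
\E\big[F(\hat\theta)-F_\cS(\hat\theta)\big]\ge c_0\min\Big\{1,\frac{\sqrt T}{n}\Big\}
\]
for all $1\le T'\le T$ and all sufficiently small $\lambda>0$.
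\end{theorem}

Part (a) allows any heterogeneity and part (b) uses none. So heterogeneity does not affect the order of the worst-case error in $T$ and $n$. Part (b) also applies with $m=1$, so ideal drift correction does not remove the growth caused by a non-constant cycle.

\begin{corollary}[Dichotomy]\label{cor}
Fix $m$, $\alpha$, a cycle and $L,\beta>0$. Let $\varepsilon^*(n)$ be the supremum of $\egen$ for the last iterate over $T$, $d$, $\lambda$ and all problems satisfying Assumptions 1--2. If the algorithm is plain, then $\varepsilon^*(n)\le\sqrt{b_1/(2n)}$. Otherwise $\varepsilon^*(n)\ge c_0$ for all large $n$, and $\Theta(n^2)$ rounds are necessary and sufficient to reach a constant error.
\end{corollary}

The plain case is due to \citet{harel}. It also follows from Theorem \ref{thm:rwa}(a) below. The rest follows from Theorem \ref{thm:main}.

\medskip\noindent\textbf{Idea of the proof.} On the potential $a\cos x+c\sin2x$, a non-plain algorithm moves at a mean velocity that is proportional to $c$ for small $c$. We use this effect in three ways.
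\begin{itemize}
\item A \emph{probe} has $c$ proportional to an empirical mean, which has size $n^{-1/2}$. After order $n$ rounds, its position is correlated with that mean.
\item A \emph{register} has $c$ determined by the probe. It moves a distance of order $n$, so the record survives order $n^2$ rounds of diffusion.
\item A \emph{clock} has constant $c$. It switches on one probe and one register at a time, which keeps the loss bounded.
\end{itemize}
In $T$ rounds the algorithm records $J\asymp T/n$ empirical means. A bounded readout turns them into a gap of order $\sqrt{J/n}\asymp\sqrt T/n$.

\medskip
We now turn to reversible dynamics. For a schedule $b_1,\dots,b_R$, put
\[
b_{\max}=\max_kb_k,\qquad W=b_1+\sum_{k<R}(b_{k+1}-b_k)_+.
\]

\begin{theorem}[Generalization Error of \texttt{FedRWA}]\label{thm:rwa}
Under Assumption 1, the following hold for all client distributions and all $d,\lambda,r,s,\tau$ and $\alpha\in(0,2)$.

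\noindent(a) For any fixed stage lengths, $\egen\le\sqrt{W/(2N)}$.

\noindent(b) If the stage lengths are independent exponential variables with arbitrary means, then
\[
\egen\le\frac{b_{\max}}{2N}\Big(\sqrt R+\sqrt{W/2}\Big).
\]
Both bounds also hold for the final state of a single model that runs \eqref{eq:local} on $F_\cS$ through the $R$ stages.
\end{theorem}

If the learning rate only decreases, then $W=b_{\max}$, and neither bound depends on how long training lasts. If a cycle is repeated $T$ times, then $R$ and $W$ are $O(T)$ and (b) has order $\sqrt T/N$. This is the growth found in Theorem \ref{thm:main}, now with no dependence on $L$ or on the mean stage lengths.

\subsection{Optimization Error Analysis}
A stable algorithm could simply ignore the data. The next statement shows that \texttt{FedRWA} does not.

\begin{proposition}\label{prop:opt}
Under Assumptions 1--2 and with constant $b$, the law of the server model converges in total variation to the density proportional to $\exp(-b\widetilde F(\theta)-\lambda\|\theta\|^2/2)$, where
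\[
\sup_\theta|\widetilde F(\theta)-F_\cS(\theta)|\le Lr\sqrt d+\frac{bL^2r^2}{2m}.
\]
\end{proposition}

For small $r$, the limit is therefore close to the Gibbs distribution of the pooled data, whatever the heterogeneity. We do not bound the speed of convergence.

\section{Conclusion}
In the Langevin model, restarts and weight averaging each lead to a worst-case generalization error of order $\min\{1,\sqrt T/n\}$, even with identically distributed clients. Reversible averaging with a decaying learning rate avoids this growth.

These are worst-case statements, and they do not dispute the gains observed on benchmarks. The hard loss depends on $T$ and $n$, and the lower bound needs small weight decay. We have not found the optimal dependence on $m$ or on the cycle, and we have not analyzed the actual control variates of \texttt{FedMoSWA}. We also do not know whether Theorem \ref{thm:rwa}(b) holds for deterministic stage lengths.

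\appendix

\section{Basic Reductions}\label{app:basic}

In Appendices \ref{app:basic}--\ref{app:swa}, the constants $C$ and those in $O(\cdot)$ depend only on the quantities fixed in Theorem \ref{thm:main}. We will choose a small $\delta>0$ in terms of these constants, and then $T_0$ and $n_0$ in terms of $\delta$.

\medskip\noindent\textbf{Rescaling.} Running on the loss $\ell(\sqrt h\,\theta)$ with stage lengths $\tau_k$ is the same, in rescaled coordinates, as running on $\ell$ with lengths $h\tau_k$. We may therefore multiply all stage lengths by a constant $h$. This costs factors $\sqrt h$ and $h$ in the bounds on the first and second derivatives.

\medskip\noindent\textbf{Vanishing weight decay.} Our hard losses are periodic in every coordinate. Fix the loss and $T$, and let $\lambda\to0$. Modulo the periods, $\theta_0$ converges in total variation to the uniform law. Also $\E\int\lambda^2\|w_i\|^2du=O(\lambda)$ over the whole run, so by Girsanov's theorem the drift $\lambda w_i$ has a vanishing effect in total variation. It thus suffices to prove Theorem \ref{thm:main}(b) with $\lambda=0$ and with $\theta_0$ uniform on a period cell.

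\begin{lemma}[Change of drift]\label{lem:gir}
Consider two runs with the same initial law. Suppose their local drifts differ in norm by at most $D$ during at most $t$ rounds, and agree otherwise. Then their path laws are within $CD\sqrt t$ in total variation. Moreover, every path functional $Z$ satisfies
\[
|\E'Z-\E Z|\le\big(e^{CD^2t}-1\big)^{1/2}(\E Z^2)^{1/2}.
\]
\end{lemma}
\begin{proof}
The likelihood ratio is the stochastic exponential of a martingale with bracket at most $CD^2t$. So the relative entropy is at most $CD^2t$, and the second moment of the ratio is at most $e^{CD^2t}$. Apply Pinsker's inequality and Cauchy--Schwarz.
\end{proof}

\section{Main Lemmas}

\subsection{The ratchet}
Let $u_c(x)=a\cos x+c\sin2x$. The \emph{cell chain} is the server chain \eqref{eq:server} in dimension one, with $\lambda=0$, stage lengths $h\tau_k$, and loss $u_c$ at every client. Write $x^+$ for its next state.

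Modulo $2\pi$, this chain has a transition density that is bounded below. By Girsanov's formula, its transition operator and mean increment are analytic in $(a,c)$. Hence its invariant law $q$ is analytic in $(a,c)$. So are its \emph{velocity} $V(c)=\int\E_x[x^+-x]\,dq$ and a continuous periodic solution $\chi(\cdot;c)$ of the Poisson equation
\begin{equation}\label{eq:poisson}
\E_x\big[x^++\chi(x^+;c)\big]-x-\chi(x;c)=V(c),
\end{equation}
where analyticity of $\chi$ is in the supremum norm. The reflection $x\mapsto-x$ shows that $V$ is odd.

\begin{lemma}\label{lem:ratchet}
If the algorithm is not plain, there is $h$ such that $V'(0)\ne0$ for all sufficiently small $a>0$.
\end{lemma}
\begin{proof}
It suffices to find $h$ for which the coefficient of $a^2c$ in $V$ is nonzero. We compute its limit as $h\to\infty$. Every limit below is a limit of Taylor coefficients in $(a,c)$. Let $\pi_b$ be the law on the circle with density proportional to $e^{-bu_c}$. Write $\langle\cdot\rangle$ for the uniform average and $\hat\pi(l)=\int e^{\ii lx}d\pi$.

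\emph{Step 1: local runs.} Expand the local semigroup around the heat semigroup by Duhamel's formula. Each Taylor coefficient of $\E_xe^{\ii\omega w}$ is a finite combination of functions $e^{\ii(\omega+l)x}$ with $l\in\Z$. The weights are iterated time integrals of factors $e^{-(\omega+l')^2u}$ with $l'\in\Z$.

If $\omega\notin\Z$, all these weights tend to zero. If $\omega\in\Z$, the drift operator annihilates the frequency zero, so this frequency can occur only in the last factor. Each coefficient then converges to a constant function. At the end of a stage with parameter $b$, invariance of $\pi_b$ identifies the limit as $\hat\pi_b(\omega)$.

\emph{Step 2: the invariant law.} Let $w$ be a local model at the end of the round. For $l\ne0$, stationarity gives
\[
\hat q(l)=\int e^{\ii l(1-\alpha)x}\big(\E_xe^{\ii l\alpha w/m}\big)^m\,dq(x).
\]
The term of order zero in the integrand is $e^{\ii lx}$ times a factor that tends to zero. By induction on the order, all Taylor coefficients of $\hat q(l)$ converge, and the limits satisfy
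\[
\hat q(l)=\mathbf 1\{l\alpha/m\in\Z\}\;\hat q(l-l\alpha)\;\hat\pi_{b_K}(l\alpha/m)^m.
\]
The last factor has order at least $m$. There are four cases.
\begin{itemize}
\item If $\alpha\neq1$, then $l-l\alpha\ne0$. Considering the lowest order present among the nonzero modes shows that the limit of $q$ is uniform.
\item If $\alpha=1$ and $m\ge3$, the limit is uniform up to order two.
\item If $\alpha=1$ and $m=1$, the limit is $\pi_{b_K}$.
\item If $\alpha=1$ and $m=2$, the limit has density $1+\frac12b_K^2a^2\cos2x$, up to a $c^2$ term and terms of order three.
\end{itemize}

\emph{Step 3: the velocity.} Let $g_b$ be the periodic function with mean zero and $1+g_b'=e^{bu_c}/\langle e^{bu_c}\rangle$. Then $w+g_b(w)$ is a martingale during a stage with parameter $b$. So the mean displacement in that stage is $\E g_b(\text{start})-\E g_b(\text{end})$.

Let $\mathcal I f$ be the antiderivative of $f-\langle f\rangle$ with mean zero. Up to order two,
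\[
g_b=b\,\mathcal Iu_c+\tfrac{b^2}2\mathcal I(u_c^2),\qquad \frac{d\pi_{b'}}{d\pi_0}=1-b'u_c+\tfrac{b'^2}2\big(u_c^2-\langle u_c^2\rangle\big).
\]
Since $\mathcal I$ is skew-adjoint, the third-order part of $\int g_b\,d\pi_{b'}$ is $\frac12bb'(b+b')\langle u_c^2\,\mathcal Iu_c\rangle$. We have $\mathcal Iu_c=a\sin x-\frac c2\cos2x$, and therefore $\langle u_c^2\,\mathcal Iu_c\rangle=\frac38a^2c$. The coefficient of $a^2c$ in $\int g_b\,d\pi_{b'}$ is thus $A(b,b')=\frac3{16}bb'(b+b')$, and
\[
A(b,b')-A(b,b)=-\tfrac3{16}\big[(b+b')(b-b')^2+b^3-b'^3\big].
\]
Put $b_0=b_K$ if $m=\alpha=1$, and $b_0=0$ otherwise. Summing over the stages and using Step 2, the coefficient of $a^2c$ in $V$ converges to
\[
-\frac{3\alpha}{16}\Big[\sum_{k=1}^K(b_k+b_{k-1})(b_k-b_{k-1})^2+b_K^3-b_0^3\Big]-\frac{b_1b_K^2}8\,\mathbf 1\{m=2,\ \alpha=1\}.
\]
This is strictly negative unless the algorithm is plain.
\end{proof}

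Fix such an $h$. The losses constructed below differ from $\frac12$ by at most a universal multiple of $a$, and their first two derivatives obey the same bound. Fix $a$ small enough that Lemma \ref{lem:ratchet} and Assumptions 1--2 hold after rescaling. Replacing $\sin2x$ by $-\sin2x$ if necessary, assume $v:=V'(0)>0$. Fix $\kappa\in(0,a]$ with $V'\ge v/2$ on $[-\kappa,\kappa]$.

\subsection{A probe and a register}
Let $M\ge\delta^{-3}$ be an integer. Consider coordinates $(p,y)$, and write $P=p/M$ and $Y=y/M^2$. Suppose client $i$ has the loss
\begin{equation}\label{eq:block}
u_{\eta_i\cos P}(p)+u_{\kappa\sin P\cos Y}(y),\qquad|\eta_i|\le\kappa.
\end{equation}
Write $\E_\eta$ for expectation from a fixed starting point. Let $\bar\eta$ be the mean of the $\eta_i$, and put $\zeta=M\bar\eta$ and $\varrho=M\|\eta\|$.

\begin{lemma}\label{lem:block}
For $t\le\delta M^2$ and every starting point, the following hold.

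\noindent(a) $\E_0(P_t-P_0)^4\le C\delta^2$, and
\[
\E_\eta P_t-\E_0P_t=v\zeta\frac t{M^2}\cos P_0+O\big(\delta^{3/2}(\varrho+\varrho^2)\big).
\]
This remains true if the second term of \eqref{eq:block} is deleted.

\noindent(b) With $c_t=\kappa\sin P_t\cos Y_t$,
\[
\E_\eta Y_t-\E_0Y_t=\kappa v\zeta\frac{t^2}{2M^4}V'(c_0)\cos^2P_0\cos Y_0+O\big(\delta^{5/2}(1+\varrho^2)e^{C\delta\varrho^2}\big).
\]
(In this lemma $c_0$ denotes $c_t$ at $t=0$.)
\end{lemma}
\begin{proof}
\emph{One round.} Define a \emph{frozen} round by holding $P$ and $Y$ at their values at the start of the round. In a frozen round, $p$ and $y$ evolve independently in potentials of the form $u_c$.

The true and frozen drifts are bounded and affine in $\eta$. They differ by $O((1+\|w_i-\theta\|)/M)$, where $\theta$ is the starting point of the round, and so do their $\eta$-derivatives. Their Girsanov densities with respect to Wiener measure therefore differ by $O(1/M)$ in $L^2$, together with their first $\eta$-derivatives. Their second $\eta$-derivatives are bounded in $L^2$. All moments of a one-round increment are bounded.

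Put $H=p+\chi(p;\bar\eta\cos P)$, and define $R_\eta$ by
\[
\E_\eta[H_{t+1}-H_t\mid p_t,y_t]=V(\bar\eta\cos P_t)+R_\eta(p_t,y_t).
\]
The frozen analogue of $R_\eta$ is symmetric in $\eta_1,\dots,\eta_m$. By \eqref{eq:poisson}, it vanishes when they are all equal. Hence its value and gradient at $\eta=0$ vanish. Updating $P$ inside $\chi$ contributes $O(1/M)$ to $R_\eta$ and to its gradient. It follows that
\begin{equation}\label{eq:R}
|R_0|\le C/M,\qquad|R_\eta-R_0|\le C\big(\|\eta\|/M+\|\eta\|^2\big)=C(\varrho+\varrho^2)/M^2.
\end{equation}
The same comparison shows that $y_t+\chi(y_t;c_t)$ has conditional mean increment $V(c_t)+O(1/M)$, uniformly in $\eta$.

\emph{Part (a).} Under $\E_0$, the process $H_t$ is a martingale plus a drift of $O(1/M)$ per round. Burkholder's inequality gives the fourth-moment bound. By Lemma \ref{lem:gir}, the laws for $\eta$ and for $0$ are within $C\varrho\sqrt\delta$ in total variation up to time $t$. So for $t'\le t$,
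\begin{align*}
\E_\eta V(\bar\eta\cos P_{t'})&=\frac{v\zeta}M\big(\cos P_0+O(\sqrt\delta(1+\varrho))\big)+O(\varrho^2/M^2),\\
\E_\eta R_\eta(p_{t'},y_{t'})-\E_0R_0(p_{t'},y_{t'})&=O\big((\varrho+\varrho^2)/M^2+\varrho\sqrt\delta/M\big).
\end{align*}
The expectations of the terms $\chi$ at times $0$ and $t$ differ between the two laws by $O(\varrho)$. Sum over $t'<t$, divide by $M$, and use $1/M\le\delta^3$. This proves (a). The argument is unchanged when the $y$ term is absent.

\emph{Part (b).} The one-round estimate gives
\[
\E_\eta Y_t-Y_0=M^{-2}\sum_{t'<t}\E_\eta V(c_{t'})+O(1/M).
\]
By Taylor's formula,
\[
V(c_{t'})=V(c_0)+\kappa V'(c_0)\cos P_0\cos Y_0\,(P_{t'}-P_0)+Z_{t'},
\]
where $|Z_{t'}|\le C\big((P_{t'}-P_0)^2+|Y_{t'}-Y_0|\big)$. The drift of $y$ is bounded, so (a) gives $\E_0Z_{t'}^2\le C\delta^2$. Lemma \ref{lem:gir} then yields
\[
|\E_\eta Z_{t'}-\E_0Z_{t'}|\le C\delta^{3/2}\varrho\,e^{C\delta\varrho^2}.
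\]
Insert (a) and sum over $t'<t$.
\end{proof}

\section{Theoretical Results of FedSWA}\label{app:swa}

\subsection{Upper bound}
Replacing one sample changes the drift of one client by at most $2b_kL/n$ in stage $k$. By Girsanov's theorem, the relative entropy between the two path laws is at most $T\sum_k\tau_kb_k^2L^2/n^2$. Pinsker's inequality and Lemma \ref{lem:stab} give Theorem \ref{thm:main}(a).

\subsection{Lower bound for $T\le4N/\delta^5$}
One probe is enough here. Let $z$ be a uniform sign. Put $M=\lceil\sqrt{T/\delta}\,\rceil$ and $\varsigma=\kappa\delta^4$, so that $M\varsigma\le\sqrt N$. Define
\[
\ell(p;z)=\tfrac12+u_{\varsigma z\cos P}(p)-\kappa z\sin P.
\]
Let $\bar z_i$ be the mean at client $i$, and let $\bar z$ be the overall mean. Then
\[
F-F_\cS=\bar z\,(\kappa\sin P-\varsigma\cos P\sin2p).
\]
Remove the gradient of the last term of $\ell$ from the dynamics. Given the data, this changes the law by at most $C\|(\bar z_i)_i\|$ in total variation. So it changes the expected gap by $O(1/N)$. What remains is the setting of Lemma \ref{lem:block}(a), with $\eta_i=\varsigma\bar z_i$.

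Put $\iota=M\varsigma/N$. The variables $\sqrt n\,\bar z_i$ are sub-Gaussian. For small $\delta$, this gives
\[
\E[\bar z\zeta]=\iota,\qquad\E\big[|\bar z|(\varrho+\varrho^2)e^{C\delta\varrho^2}\big]\le C\iota.
\]
Expand the output as $\sin\hat P=\sin P_0+\cos P_0\,(\hat P-P_0)+O((\hat P-P_0)^2)$. The first term is independent of $\bar z$. By Lemmas \ref{lem:gir} and \ref{lem:block}(a), the remainder contributes $O(\delta^{3/2}\iota)$ to $\E[\bar z\sin\hat P]$. The averaged rounds have mean index at least $T/2\ge\delta M^2/4$, and $\E\cos^2P_0=\frac12$. Hence
\[
\E[\bar z\sin\hat P]\ge\big(v\delta/8-C\delta^{3/2}\big)\iota.
\]
Lemma \ref{lem:gir} also gives $\varsigma\,|\E[\bar z\cos\hat P\sin2\hat p]|\le C\delta^4\iota$. For small $\delta$, the expected gap is therefore at least $\kappa v\delta\iota/16-C/N$. Since $\iota\ge\kappa\delta^{7/2}\sqrt T/N$, the claim follows for $T\ge T_0$.

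\subsection{Lower bound for $T>4N/\delta^5$}

\noindent\textbf{The loss.} Set
\[
M=\Big\lceil\max\big\{\sqrt N,(T/\delta^{14})^{1/4}\big\}\Big\rceil,\qquad J=\Big\lfloor\min\Big\{\frac T{2\delta M^2},\,\delta^3N\Big\}\Big\rfloor,\qquad\varsigma=\frac{\kappa\sqrt N}M.
\]
For large $N$, checking the two possible values of $M$ gives
\begin{equation}\label{eq:params}
T\le\delta^{14}M^4,\qquad\tfrac12\delta^{-6}\le J\le\delta^3N,\qquad J\ge c_\delta\min\{T/N,N\},
\end{equation}
where $c_\delta>0$ does not depend on $T$ or $N$.

Let $v_0=V(\kappa)>0$. The clock $x$ has a period $\Lambda\in2\pi\Z$ with $2v_0T\le\Lambda\le2v_0T+2\pi$. On the circle of length $\Lambda$, place $J$ equally spaced arcs of length $v_0\delta M^2$. Put $\Delta=v_0\delta^3M^2$. Let $\omega_j$ be a smooth function with values in $[0,1]$ that equals one on arc $j$ and vanishes at distance at least $\Delta$ from it. Choose it with derivatives $O(1/\Delta)$ and $O(1/\Delta^2)$. The supports are disjoint.

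The parameter is $\theta=(x,p_1,y_1,\dots,p_J,y_J)$, so $d=2J+1\le n$. A sample $z$ is uniform on $\{\pm1\}^J$. Define
\begin{align*}
\ell(\theta;z)={}&\tfrac12+u_\kappa(x)+\sum_{j=1}^J\omega_j(x)\Big[u_{\varsigma z_j\cos P_j}(p_j)+u_{\kappa\sin P_j\cos Y_j}(y_j)\Big]-\kappa\operatorname{Im}\Pi(\theta;z),\\
\Pi(\theta;z)={}&\prod_{j=1}^J\Big(1+\frac{\ii z_j\sin Y_j}{\sqrt J}\Big).
\end{align*}
We have $|\Pi|\le\sqrt e$. The gradient of $\Pi$ has norm $O(M^{-2})$, and its Hessian has operator norm $O(M^{-4})$. At most one $\omega_j$ is nonzero at any point. So the bounds promised after Lemma \ref{lem:ratchet} hold.

Let $\bar z_j$ be the overall mean of coordinate $j$, and let $\bar z_{ij}$ be its mean at client $i$. Since $\E_z\Pi=1$, the gap at the output is $\kappa X-X'$, where
\[
X=\frac1N\sum_{z\in\cS}\operatorname{Im}\Pi(\hat\theta;z),\qquad X'=\varsigma\sum_j\omega_j(\hat x)\,\bar z_j\cos\hat P_j\sin2\hat p_j.
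\]

\medskip\noindent\textbf{Step 1: decoupling.} Let $\Q$ be the joint law of the data and the run after two forces are removed. The first is the gradient of the term containing $\Pi$. The second is the $x$-derivative of the sum over $j$. Their total norm is $O(1/(\delta^3M^2))$. By Lemma \ref{lem:gir} and \eqref{eq:params},
\begin{equation}\label{eq:transfer}
\big|\E[\kappa X-X']-\E_\Q[\kappa X-X']\big|\le C\delta^4\,\|\kappa X-X'\|_{L^2(\Q)}.
\end{equation}
Under $\Q$, the clock is the cell chain with $c=\kappa$, and it is independent of the data. In particular $\|X'\|_{L^2(\Q)}\le\kappa/\sqrt N$.

Let $\mathcal C$ be generated by the local clock paths of all clients. Given $\mathcal C$, the $J$ blocks are independent, where block $j$ consists of coordinate $j$ of all samples and the paths of $(p_j,y_j)$. Put $\psi_j=\sin\hat Y_j$.

Block $j$ sees the data only through the client means $\bar z_{ij}$. Take two distinct samples $z$ and $z'$. Exchangeability within each client gives
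\[
|\E_\Q[z_j\psi_j\mid\mathcal C]|\le C/\sqrt N,\qquad|\E_\Q[z_jz_j'\psi_j^2\mid\mathcal C]|\le C/N.
\]
Write $\Pi$ and $\Pi'$ for the products at $z$ and $z'$. The conditional means of $\Pi\Pi'$ and $\Pi\overline{\Pi'}$ are products of $J$ factors of the form $1+\ii e_j+O(1/(JN))$, with real $e_j=O(1/\sqrt{JN})$. Both have real part $1+O(J/N)$. Since $2\operatorname{Im}\Pi\operatorname{Im}\Pi'=\operatorname{Re}(\Pi\overline{\Pi'}-\Pi\Pi')$, we get
\begin{equation}\label{eq:X2}
\E_\Q X^2\le CJ/N.
\end{equation}
Define $\mu_j=\sqrt N\,\E_\Q[\bar z_j\psi_j\mid\mathcal C]$, so that $|\mu_j|\le1$. Expanding the conditional mean of $\Pi$ gives
\begin{equation}\label{eq:X1}
\E_\Q[X\mid\mathcal C]=\frac1{\sqrt{JN}}\sum_j\mu_j+O\big((J/N)^{3/2}\big).
\end{equation}

\medskip\noindent\textbf{Step 2: the clock.} Let $G$ be the event that, throughout every round $t<T$, all local clocks stay within $\Delta$ of $x_0+v_0t$. By \eqref{eq:poisson}, $x_t-x_0-v_0t$ is a martingale with variance $O(t)$ plus a bounded term. Use Doob's inequality for this martingale, and a union bound for the displacements within rounds. The result is
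\[
\Q(G^c)\le CT/\Delta^2\le C\delta^8.
\]

Fix clock paths in $G$. Let $[t_0,t_3)$ be the rounds in which $x_0+v_0t$ is within $2\Delta$ of arc $j$. Outside these rounds, $\omega_j=0$ at all clients. If there are no such rounds, then $\mu_j=0$.

Call $j$ \emph{complete} if the enlarged arc lies inside the range of $x_0+v_0t$, $0\le t\le T$. At most two arcs are visited without being complete. At least $J/5$ are complete with $t_3\le T/2$. For a complete $j$, there are $t_0<t_1<t_2<t_3$ such that $\omega_j=1$ at all clients during $[t_1,t_2)$ and
\[
t_1-t_0,\ t_3-t_2\le4\delta^3M^2,\qquad\tfrac12\delta M^2\le t_2-t_1\le\delta M^2.
\]
Let $\gamma_j$ be the fraction of the averaged iterates with index at least $t_3$. Let $\gamma_j'$ be the fraction with index in $(t_0,t_3)$. Then $\sum_j\gamma_j'\le1$, and $\gamma_j\ge\frac12$ whenever $t_3\le T/2$.

\medskip\noindent\textbf{Step 3: one complete block.} We claim that, with $c_1=\kappa^2v^2/80$,
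\begin{equation}\label{eq:mu}
\mu_j\ge c_1\gamma_j\delta^2-C\delta^{5/2}-C\delta\gamma_j'.
\end{equation}
Drop the index $j$, and work under $\Q$ given $\mathcal C$. Put $\xi=\sqrt N\bar z$ and $\eta_i=\varsigma\bar z_i$. Then $\E\xi=0$, $\E\xi^2=1$ and $\zeta=\kappa\xi$. The variable $\varrho$ is sub-Gaussian with norm $O(1)$.

Let $Z$ be a functional of the block path, and suppose the data act on it for at most $t\le2\delta M^2$ rounds. Lemma \ref{lem:gir} gives
\begin{equation}\label{eq:dec}
|\E[\xi Z]|\le C\sqrt{t/M^2}\,(\E_0Z^2)^{1/2},
\end{equation}
where $\E_0$ refers to $\eta=0$.

The drift of $y$ is bounded, and it vanishes outside $[t_0,t_3)$. The noise in $Y$ over the whole run is $O(\sqrt T/M^2)=O(\delta^7)$ in $L^4$. So for every $\eta$ we have, in $L^4$,
\[
\hat Y-Y_{t_0}=O(\delta),\qquad Y_{t_1}-Y_{t_0}=O(\delta^3),\qquad\hat Y-Y_{t_0}=\gamma\,(Y_{t_2}-Y_{t_1})+O(\delta^3+\delta\gamma').
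\]
Expand $\sin\hat Y$ around $Y_{t_0}$, which is independent of $\xi$. By \eqref{eq:dec}, the quadratic remainder contributes $O(\delta^{5/2})$. Hence
\[
\mu=\gamma\,\E\big[\xi\cos Y_{t_1}\,D_\eta(p_{t_1},y_{t_1})\big]+O(\delta^{5/2}+\delta\gamma'),
\]
where $D_\eta$ is the mean of $Y_{t_2}-Y_{t_1}$ given the data and the state at $t_1$.

Split $D_\eta=D_0+(D_\eta-D_0)$. We have $|D_0|\le C\delta$, and the data act for at most $4\delta^3M^2$ rounds before $t_1$. By \eqref{eq:dec}, the term $D_0$ contributes $O(\delta^{5/2})$. During $[t_1,t_2)$ the block has the loss \eqref{eq:block}. So Lemma \ref{lem:block}(b), with $V'\ge v/2$, shows that the other term contributes at least
\[
\frac{\kappa^2v^2\delta^2}{16}\,\E\big[\xi^2\cos^2P_{t_1}\cos^2Y_{t_1}\big]-C\delta^{5/2}.
\]

It remains to bound this expectation. First replace $Y_{t_1}$ by $Y_{t_0}$, at a cost of $O(\delta^3)$. Next, during $[t_0,t_1)$, remove from the drift of $p$ the data term and the force exerted by the register. Given the data, this costs $O((1+\varrho)\delta^{3/2})$ in total variation.

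After this change, $p$ is independent of $(\xi,Y_{t_0})$. Its law modulo $2\pi M$ is invariant under $p\mapsto p+2\pi$, so $\E\cos^2P_{t_1}=\frac12$. Also $Y_{t_0}$ is uniform modulo $2\pi$ and independent of $\xi$. The expectation is therefore $\frac14+O(\delta^{3/2})\ge\frac15$. This proves \eqref{eq:mu}.

\medskip\noindent\textbf{Step 4: summation.} On $G$, Step 2 and \eqref{eq:mu} give
\[
\sum_j\mu_j\ge\frac{c_1}{10}\delta^2J-C\delta^{5/2}J-C.
\]
On $G^c$, the sum is at least $-J$. By \eqref{eq:params}, we have $J/N\le\delta^3$ and $J^{-1/2}\le2\delta^3$. Combining these facts with \eqref{eq:transfer}, \eqref{eq:X2} and \eqref{eq:X1},
\[
\E\big[F(\hat\theta)-F_\cS(\hat\theta)\big]\ge\Big(\frac{\kappa c_1}{10}\delta^2-C\delta^{5/2}\Big)\sqrt{\frac JN}.
\]
Fix $\delta$ small enough for both ranges of $T$. By \eqref{eq:params}, the right side is at least a positive constant times $\min\{1,\sqrt T/N\}$. Since $N=mn$ with $m$ fixed, Theorem \ref{thm:main}(b) follows. \qed

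\section{Theoretical Results of FedRWA}

\subsection{Detailed balance}
The state is $X=(\theta,w_1,\dots,w_m,I)$. In stage $k$, put
\[
U_k=\frac{b_k}m\sum_iF_{\cS_i}(w_i),\qquad d\pi_k\propto e^{-U_k}d\nu.
\]
Under $\nu$, the law of $\theta$ given $w$ is $\mathcal N(\sigma_0^2\sum_iw_i/r^2,\sigma_0^2I)$. The same is true under $\pi_k$, because $U_k$ depends only on $w$. The server kernel $\mathsf S$ is a Gaussian autoregression with coefficient $1-\alpha$ that preserves this law, together with a fresh draw of $I$. So it is reversible for $\pi_k$. The local diffusion is also reversible for $\pi_k$.

The generator $\cL_k$ is therefore self-adjoint in $L^2(\pi_k)$. Its Dirichlet form is $\mathcal E_k(f,g)=\int\Gamma(f,g)\,d\pi_k$, where
\[
\Gamma(f,g)(x)=\sum_{i\in I}\nabla_if\cdot\nabla_ig+\frac1{2\tau}\int\big(f(x')-f(x)\big)\big(g(x')-g(x)\big)\,\mathsf S(x,dx').
\]
For a single model, take $\nu=\mathcal N(0,\lambda^{-1}I)$, $U_k=b_kF_\cS$ and $\Gamma(f,g)=\nabla f\cdot\nabla g$. The proofs below cover both cases.

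\subsection{Proof of Theorem \ref{thm:rwa}(a)}
Fix the data and the stage lengths. Let $\rho_t$ be the law at time $t$, and let $h_t=d\rho_t/d\pi_k$ in stage $k$. By the maximum principle, $h_t$ is bounded above and away from zero.

The free energy $\KL(\rho_t\|\nu)+\int U_k\,d\rho_t$ is nonnegative, and it starts at a value of at most $b_1$. Within stage $k$, it decreases at rate $\mathcal E_k(h_t,\log h_t)$. At the next switch, it increases by at most $(b_{k+1}-b_k)_+$. Hence
\begin{equation}\label{eq:second}
\KL(\rho_{\rm end}\|\nu)+\sum_k\int_{\text{stage }k}\mathcal E_k(h_t,\log h_t)\,dt\le W.
\end{equation}
So the mutual information between $\cS$ and the output is at most $W$. For fixed $\theta$, the variable $F-F_\cS$ is centered and sub-Gaussian with variance proxy $1/(4N)$. The bound of \citet{xu} states that the expected gap is at most $\sqrt{2\sigma^2\mathsf I}$ for variance proxy $\sigma^2$ and mutual information $\mathsf I$. This gives (a). \qed

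\subsection{Proof of Theorem \ref{thm:rwa}(b)}
Replacing one sample changes $U_k$ to $U_k+\phi_k$, where $\|\phi_k\|_\infty\le\epsilon:=b_{\max}/N$. Interpolate by $U_k+\vartheta\phi_k$ for $\vartheta\in[0,1]$. The bound \eqref{eq:second} holds for each $\vartheta$. By Lemma \ref{lem:stab}, it suffices to bound $\partial_\vartheta\E f(X_{\rm end})$ for $|f|\le\frac12$.

Condition on the stage lengths, and let $f_t(x)=\E[f(X_{\rm end})\mid X_t=x]$. The derivative of the generator is $-\Gamma(\phi_k,\cdot)$. This operator is bounded from the form domain to $L^2$, because $\nabla\phi_k$ is bounded. The semigroup $\mathsf P_u$ of a stage satisfies $\mathcal E_k(\mathsf P_ug,\mathsf P_ug)\le\|g\|_2^2/u$. These two facts justify Duhamel's formula and the exchanges of integrals below.

Server jumps do not change $\phi_k$, so $\Gamma(\phi_kh,f)=\phi_k\Gamma(h,f)+h\Gamma(\phi_k,f)$. Therefore
\[
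\partial_\vartheta\E f(X_{\rm end})=-\sum_k\int_{\text{stage }k}\int h_t\,\Gamma(\phi_k,f_t)\,d\pi_k\,dt=\sum_k(A_k+B_k),
\]
where
\[
A_k=\int_{\text{stage }k}\int\phi_k\,\Gamma(h_t,f_t)\,d\pi_k\,dt,\qquad B_k=\int_{\text{stage }k}\int\phi_kh_t\,\cL_kf_t\,d\pi_k\,dt.
\]

\emph{The terms $A_k$.} Cauchy--Schwarz gives
\[
\int|\Gamma(h,f)|\,d\pi_k\le\mathcal E_k(h,\log h)^{1/2}\Big(\int h\,\Gamma(f,f)\,d\pi_k\Big)^{1/2}.
\]
For the jump part, this uses reversibility and the fact that the logarithmic mean is at most the arithmetic mean. Moreover $\frac d{dt}\E f_t(X_t)^2=2\int h_t\Gamma(f_t,f_t)\,d\pi_k$, and $\E f_t(X_t)^2\in[0,\frac14]$. Together with \eqref{eq:second}, this gives $|\sum_kA_k|\le\epsilon\sqrt{W/8}$.

\emph{The terms $B_k$.} Now average over the stage lengths. Let $X^{(k)}$ be the state at the end of stage $k$, and put $g_k(x)=\E[f(X_{\rm end})\mid X^{(k)}=x]$. Let stage $k$ have length $\sigma$ with mean $\bar\sigma$, and write $\mathsf R=\E\,\mathsf P_\sigma$. Let $h$ be the density of $X^{(k-1)}$ with respect to $\pi_k$. The lengths are independent, so
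\[
\E B_k=\int_0^\infty\!\!\int_0^\infty\frac{e^{-(u+u')/\bar\sigma}}{\bar\sigma}\,\langle\phi_k\mathsf P_uh,\,\cL_k\mathsf P_{u'}g_k\rangle_{\pi_k}\,du\,du'=\langle\phi_k\mathsf Rh,\,\mathsf Rg_k-g_k\rangle_{\pi_k}.
\]
Measure time from the start of the stage. Since $\sigma$ is memoryless, the right side equals $\E[Z\,g_k(X^{(k)})]$, where
\[
Z=\frac1{\bar\sigma}\int_0^\sigma\phi_k(X_u)\,du-\phi_k(X_\sigma).
\]
Given the unstopped path of the stage, $Z$ is a compensated single jump. Its mean is zero, and its second moment is $\int_0^\infty\bar\sigma^{-1}e^{-u/\bar\sigma}\phi_k(X_u)^2du\le\epsilon^2$. Hence
\[
|\E B_k|\le\epsilon\,\big\|g_k(X^{(k)})-g_{k-1}(X^{(k-1)})\big\|_2.
\]
These are the increments of a martingale with variance at most $\frac14$. So $\sum_k|\E B_k|\le\epsilon\sqrt R/2$. Adding the two estimates and integrating over $\vartheta$ proves (b). \qed

\subsection{Proof of Proposition \ref{prop:opt}}
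Suppose $\mathcal E(f,f)=0$. Then $f$ is unchanged by the server step, so it depends only on $w$. Every client belongs to some cohort, so all its gradients $\nabla_if$ vanish. Thus $f$ is constant, and the spectral theorem gives $h_t\to1$ in $L^2(\pi)$.

Integrating out the local models gives the stated density, with
\[
\widetilde F(\theta)=-\frac1b\sum_i\log\E\exp\Big(-\frac bmF_{\cS_i}(\theta+rg)\Big),\qquad g\sim\mathcal N(0,I).
\]
By Jensen's inequality and Gaussian concentration, $0\le\E F_\cS(\theta+rg)-\widetilde F(\theta)\le bL^2r^2/(2m)$. Finally, $|\E F_\cS(\theta+rg)-F_\cS(\theta)|\le Lr\sqrt d$. \qed

\end{document}
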